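# On the asymptotic normality of recursive estimators at a degenerate mode of a probability density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djeddour, Mokkadem and Pelletier [7] proved a joint central limit theorem for recursive estimators of the location $\theta$ and of the size $\mu$ of the mode of a density, assuming that the Hessian at $\theta$ is nonsingular. We replace this assumption, in every dimension, by a power growth condition compatible with the smoothness of the density. Our algorithm has a state of fixed dimension, learns the type of the degeneracy from the data, and gives jointly asymptotically normal estimators. The rate for $\theta$ is determined by an integer, the depth of the mode, and is minimax optimal for each depth. As a consequence, a single one-pass procedure estimates $(\theta,\mu)$ at the rate $n^{-1/2+o(1)}$ for every density which is analytic near a well-separated mode, however flat this mode is.

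2020 *Mathematics Subject Classification:* 62G07, 62G20, 62L20.

*Key words:* degenerate mode, recursive estimation, deflation, central limit theorem, minimax rate.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors with a common density $f$ on $\mathbb R^d$, let $\theta$ be the maximizer of $f$, and set $\mu=f(\theta)$. Tsybakov [17] estimated $\theta$ by a stochastic approximation algorithm for the equation $\nabla f=0$. Djeddour, Mokkadem and Pelletier [7] added a recursion for $\mu$ and averaged both algorithms. Their main result [7, Theorem 2] gives the joint asymptotic normality of the averages, at the rates $n^{-2/(d+6)}$ and $n^{-2/(d+4)}$. It requires $f$ to be of class $C^3$, to decrease along the rays from $\theta$, and to have a nonsingular Hessian at $\theta$.

The last condition is standard. It underlies the semirecursive estimators of [15], the adaptive estimator of [10] and, in regression, the results of [1] and [3]. Much less is known without it. Mokkadem and Pelletier [14] treat Parzen's estimator when $d=1$ and $\mu-f$ has a zero of order $p>2$. The error is then the $(p-1)$-th root of the error on $f'$, so the limit is not Gaussian, and the rate is slower than $n^{-1/(2p-2)}$ however smooth $f$ is. Arias-Castro, Qiao and Zheng [2] obtain the rate $n^{-1/(d+2p)}$, without smoothness, when $\mu-f\asymp\|x-\theta\|^p$. Yamasaki and Tanaka [19, Section 3.3] describe even the rate of Parzen's estimator as open at a singular multivariate mode.

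We show that Gaussian limits and faster rates can be obtained by changing the equation to be solved. If $d=1$ and $\mu-f$ has a zero of order four, then $\theta$ is a triple zero of $f'$ but a simple zero of $f'''$. In higher dimension no single derivative plays this role. One can, however, append to the system $\nabla f=0$ suitable vanishing minors of its Jacobian matrix, and repeat until $\theta$ is a regular zero.

This operation is the Jacobian extension of Boardman [5] (see also [13]). Numerical analysts use it under the name of deflation [16, 12, 9]. In econometrics, Lee and Liao [11] recover standard asymptotics from a rank deficiency of known form. Here the form of the degeneracy and the number of steps are unknown, and every step has a statistical cost, since it involves one more derivative of $f$.

To estimate these derivatives, we fix an integer $q\ge3$ and kernels $K_\alpha$ indexed by the multi-indices with $|\alpha|<q$. An observation $X$, a centre $c$ and a bandwidth $h$ give the polynomial
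$$W(x;X,c,h)=\sum_{|\alpha|<q}\frac1{h^{d+|\alpha|}}K_\alpha\Big(\frac{X-c}h\Big)\frac{(x-c)^\alpha}{\alpha!},$$
a noisy version of the Taylor polynomial of $f$ at $c$. For $0\le j<q$ we run, from $F_0^{(j)}=0$, the stochastic approximation algorithm
$$F_n^{(j)}=F_{n-1}^{(j)}+\frac{h_n^{d+2j}}{S_{n,j}}\Big[W(\cdot\,;X_n,c_n,h_n)-F_{n-1}^{(j)}\Big],\qquad S_{n,j}=\sum_{i=1}^nh_i^{d+2j}.\tag{1}$$
The polynomial $F_n^{(j)}$ serves to estimate the derivatives of order $j$. For $j=0,1$ the weights are those of [7]. The centres $c_n$ come from a search at decreasing scales, in the spirit of [2] and [3], which also makes monotonicity along rays unnecessary. Our estimators $\theta_n$ and $\mu_n$ are computed from the current state of (1).

Suppose that $\mu-f$ grows at least like $\|x-\theta\|^p$ for some unknown $p<q$. We prove that the deflation stops at an order $k\le p-1$, and that $(\theta_n,\mu_n)$ is asymptotically normal at the rates
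$$n^{-(q-k)/(2q+d)}\qquad\text{and}\qquad n^{-q/(2q+d)}.$$
No estimator, recursive or not, has better rates over the densities with the same $k$. The setting of [7] corresponds to $q=3$ and $k=1$.

Section 2 completes the definition of the estimators and states the results. Section 3 states lemmas on deflation and on the algorithm (1), which are proved in Section 4. The main results are derived in Section 5.

## 2. Assumptions and main results

We write $\mathcal B(x,r)$ for the closed Euclidean ball, $e_1,\dots,e_d$ for the canonical basis, and $A^+$ for the Moore–Penrose inverse of a matrix $A$. We set $a_0=1/(2q+d)$.

**Definition 1.** *For $2\le p<q$ and $L\ge1$, $\mathcal F(p,L)$ is the set of densities $f$ for which there is $\theta\in\mathcal B(0,L)$ such that $f$ is of class $C^q$ on $\mathcal B(\theta,1/L)$, its partial derivatives of orders $0,\dots,q$ are bounded by $L$ on this ball, and*
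$$f(\theta)-f(x)\ge L^{-1}\min\{\|x-\theta\|^p,1\}\quad\text{for all }x\in\mathbb R^d.\tag{2}$$

Our assumptions are as follows.

**(H1)** Each $K_\alpha$ is bounded, $\int\|u\|^q|K_\alpha(u)|\,du<\infty$, and $\int u^\nu K_\alpha(u)\,du=\alpha!\,\mathbf 1_{\{\nu=\alpha\}}$ for $|\nu|<q$.

**(H2)** $f\in\mathcal F(p,L)$ for some $p\in[2,q)$ and $L\ge1$.

**(H3)** $(h_n)$ is nonincreasing and regularly varying with index $-a$, where $0<a\le a_0$.

Suitable polynomials multiplied by the indicator of a ball satisfy (H1). The estimators use neither $p$ nor $L$. We fix a positive sequence $\lambda_n=O(\log n)$ tending to infinity, as slowly as we wish, and put
$$\sigma_n=(nh_n^d)^{-1/2}+h_n^q,\qquad\varepsilon_n=\lambda_n\sigma_n/h_n.$$
By (H3), $\sigma_n=h_n^{q+o(1)}$ and $\varepsilon_n=h_n^{q-1+o(1)}$.

We next define the deflation. For a function $g$, let $Jg(x)=(\partial^\alpha g(x))_{|\alpha|\ge1}$ be the list of its derivatives. If $G$ is a column of polynomials in indeterminates $(u_\alpha)_{|\alpha|\ge1}$, set $G[g]=G\circ Jg$. Let $DG$ be the matrix whose $i$-th column is $\sum_\alpha u_{\alpha+e_i}\,\partial G/\partial u_\alpha$, so that $DG(Jg(x))$ is the Jacobian matrix of $G[g]$ at $x$.

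Given nonnegative integers $r_1,r_2,\dots$ smaller than $d$, let $G_1=(u_{e_1},\dots,u_{e_d})^T$, and let $G_{j+1}$ consist of $G_j$ followed by all the minors of order $r_j+1$ of $DG_j$. Thus $G_j$ involves only the $u_\alpha$ with $|\alpha|\le j$.

**Definition 2.** *The ranks of $g$ at a critical point $\theta$ are obtained by choosing successively $r_j=\operatorname{rank}A_j$, where $A_j=DG_j(Jg(\theta))$. The depth is the first index $k$ with $r_k=d$. We set $A_0=0$ and $r_0=0$.*

By construction, $G_j[g](\theta)=0$ for $j\le k$, so $\theta$ is a regular zero of $G_k[g]$. We denote by $\mathcal F_k(p,L)$ the set of $f\in\mathcal F(p,L)$ whose mode has depth $k$ and for which all nonzero singular values of $A_1,\dots,A_k$ are at least $1/L$. These classes increase with $L$.

*The centres.* For $m\ge1$, epoch $m$ consists of the $X_n$ with $2^m<n\le2^{m+1}$. It is cut into consecutive blocks of length $N_m=\lfloor2^m/((2m^{q+1})^d+m)\rfloor$. If $N_m=0$, its output is $0$. Otherwise we proceed in two phases.

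1. Partition $[-m,m)^d$ into cubes of side $m^{-q}$. Visit them in turn, with one block for each, and count the observations of the block which fall in the cube. Retain the centre $z_0$ of the cube with the largest count.
2. For $l=0,\dots,\lfloor a_0m\rfloor$, set $\delta_l=2^{-l}/m$, average $W(\cdot\,;X,z_l,\delta_l)$ over a new block, and let $z_{l+1}$ maximize this average on $\mathcal B(z_l,\delta_l)$. The last point obtained is the output.

During epoch $m+1$, $c_n$ is the output of epoch $m$; for $n\le4$, $c_n=0$. All ties are broken lexicographically.

*The estimators.* Let $n\ge2$. Let $\tilde\theta_n$ maximize $F_n^{(0)}$ on $\mathcal B_n=\mathcal B(c_n,h_n)$, and set
$$\mu_n=F_n^{(0)}(\tilde\theta_n),$$
$$R_n=\max\big\{\|x-\tilde\theta_n\|:\ x\in\mathcal B_n,\ \mu_n-F_n^{(0)}(x)\le\varepsilon_n\|x-\tilde\theta_n\|\big\}.\tag{3}$$
Put $J_n(x)=(\partial^\alpha F_n^{(|\alpha|)}(x))_{1\le|\alpha|<q}$. Build $G_1,G_2,\dots$ by taking for $r_j$ the number of singular values of $DG_j(J_n(c_n))$ which exceed $1/\log n$. Let $k_n$ be the first $j\le q-2$ for which this number is $d$. If $k_n$ exists, set $\hat A_n=DG_{k_n}(J_n(c_n))$, $x_0=c_n$ and
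$$x_{l+1}=x_l-\hat A_n^+G_{k_n}(J_n(x_l)),\qquad0\le l<2q.\tag{4}$$
Finally,
$$\theta_n=\begin{cases}x_{2q}&\text{if }k_n\text{ exists and }\|x_{2q}-\tilde\theta_n\|\le2R_n,\\ \tilde\theta_n&\text{otherwise.}\end{cases}\tag{5}$$

**Remark 1.** Each observation is read once. The number of stored real numbers, and the size of the computations (3)–(5), depend only on $d$ and $q$. The lists $G_j$ grow quickly with $j$, and we make no claim about numerical efficiency.

**Proposition 1.** *Under (H2), the mode has a depth $k\le p-1$; in particular $k\le q-2$. Under (H1)–(H3), with probability tending to one, $k_n=k$ and the estimated ranks are the ranks of $f$.*

To describe the limit law, put $\omega(s)=1-a(d+s)$ and
$$b_\alpha=\sum_{|\nu|=q}\frac{\partial^\nu f(\theta)}{\nu!}\int u^\nu K_\alpha(u)\,du,\qquad\beta_\alpha=\frac{\omega(2|\alpha|)}{\omega(|\alpha|+q)}\,b_\alpha,$$
$$\Gamma_{\alpha\alpha'}=\mu\,\frac{\omega(2|\alpha|)\,\omega(2|\alpha'|)}{\omega(|\alpha|+|\alpha'|)}\int K_\alpha K_{\alpha'}.$$
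Let $B_k$ be the matrix with columns $(\partial G_k/\partial u_\alpha)(Jf(\theta))$, $|\alpha|=k$. Define a linear map with values in $\mathbb R^{d+1}$ by
$$\Lambda\big((v_\alpha)_{|\alpha|<q}\big)=\begin{pmatrix}-A_k^+B_k\,(v_\alpha)_{|\alpha|=k}\\ v_0\end{pmatrix}.$$

**Theorem 1.** *Assume (H1)–(H3).*

- *If $nh_n^{2q+d}\to\kappa\in[0,\infty)$, then*
$$\begin{pmatrix}\sqrt{nh_n^{d+2k}}\,(\theta_n-\theta)\\ \sqrt{nh_n^d}\,(\mu_n-\mu)\end{pmatrix}\xrightarrow{\mathcal D}\mathcal N\big(\sqrt\kappa\,\Lambda\beta,\ \Lambda\Gamma\Lambda^T\big).$$
*The limiting variance for $\mu_n$ is positive. The range of the limiting covariance matrix for $\theta_n$ contains the nonzero space $\ker A_{k-1}$.*
- *If $nh_n^{2q+d}\to\infty$, then*
$$\begin{pmatrix}h_n^{k-q}(\theta_n-\theta)\\ h_n^{-q}(\mu_n-\mu)\end{pmatrix}\xrightarrow{\mathbb P}\Lambda\beta.$$

**Remark 2.** The densities considered in [7] satisfy (H2) with $q=3$ and $p=2$. Then $k=1$, $A_1=D^2f(\theta)$ and $B_1=I_d$. Let $K$ be a kernel as in [7] with $\int\|u\|^3\|\nabla K(u)\|\,du<\infty$, and take $K_{e_i}=-\partial_iK$. The limits for $\theta_n$ are then exactly those of [7, Theorem 2], in its three regimes, and the two estimators are asymptotically independent if $K_0$ is even. Because $K_0$ is of higher order, the best rate for $\mu$ becomes $n^{-3/(d+6)}$. We do not treat the suboptimal exponents $a>a_0$, some of which are allowed in [7].

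**Remark 3.** If the Taylor expansion of $\mu-f$ starts with a positive definite form of degree $p$, then $k=p-1$ and $A_{k-1}=0$, so the limiting covariance matrix for $\theta_n$ is nonsingular. The depth can be much smaller than $p-1$: for every even $p\ge6$, the function $x_1^2x_2^2+x_1^p+x_2^p$ has depth $3$ at the origin.

We turn to optimality. Let $\tau$ stand for $\theta$ or $\mu$. An estimator $\tau_n$ *attains* the rate $w_n$ on a class $\mathcal C$ if
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal C}\mathbb P_f(\|\tau_n-\tau\|>tw_n)=0.$$
We call $w_n$ a *lower bound* on $\mathcal C$ if, for some $c>0$,
$$\liminf_{n\to\infty}\inf_{\hat\tau_n}\sup_{f\in\mathcal C}\mathbb P_f(\|\hat\tau_n-\tau\|\ge cw_n)>0,$$
where the infimum is over all estimators based on $X_1,\dots,X_n$.

**Theorem 2.** *Assume (H1), and take $h_n=n^{-a_0}$.*

1. *On $\mathcal F_k(p,L)$, the estimators $\theta_n$ and $\mu_n$ attain the rates $n^{-(q-k)/(2q+d)}$ and $n^{-q/(2q+d)}$. If this class is nonempty for some $L$, both rates are lower bounds on it for all large $L$.*
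2. *On the whole of $\mathcal F(p,L)$, the estimator $\mu_n$ still attains $n^{-q/(2q+d)}$, and $\theta_n$ attains $\lambda_n^{1/(p-1)}w_n$, where $w_n=n^{-(q-1)/((p-1)(2q+d))}$. If $p$ is an even integer and $L$ is large, $w_n$ is a lower bound for $\theta$ on this class.*

**Remark 4.** For $d=1$, $q=6$ and a quartic mode, the rates for $\theta$ in Parts 1 and 2 are $n^{-9/39}$ and $w_n=n^{-5/39}$. Part 2 shows that no estimator can have the faster rate uniformly over densities whose depth is allowed to change. It also shows that, for even $p$, our estimator loses only an arbitrarily slowly growing factor in that worst case.

**Remark 5.** The lower bound for $\theta$ in Part 1 is proved around each individual density with $r_{k-1}\le r_1+1$, against alternatives which differ from it only by a diffeomorphism and a normalizing constant. This condition holds whenever the Hessian has corank at most two, hence for every mode when $d\le2$, and for the examples of Remark 3. For these modes, knowing the shape up to a smooth change of variables does not improve the rate.

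For analytic densities, $q$ need not be chosen in advance.

**Corollary 1.** *There is a one-pass estimator $(\theta_n^*,\mu_n^*)$, depending only on $d$, with the following property. If $f$ is real analytic near $\theta$, and $\sup_{\|x-\theta\|\ge\delta}f(x)<f(\theta)$ for all $\delta>0$, then for every $\epsilon>0$*
$$n^{1/2-\epsilon}\big(\|\theta_n^*-\theta\|+|\mu_n^*-\mu|\big)\xrightarrow{\mathbb P}0.$$

## 3. Preliminary results on deflation and on the algorithm

### 3.1. On the deflation of a critical point

We work in the ring of real analytic germs at $0\in\mathbb R^d$, whose maximal ideal is denoted by $\mathfrak m$. Given $s\ge1$, integers $0=r_0\le r_1\le\dots\le r_{s-1}<d$, and analytic coordinates $y$ centred at $0$, define the ideals
$$\mathfrak m_j=(y_1,\dots,y_{r_j})\ \ (j<s),\qquad\mathfrak m_s=\mathfrak m,\qquad\mathfrak a_j=\sum_{l=j}^s\mathfrak m_l^{\,l+1-j}\ \ (0\le j\le s).$$
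The first lemma is a version of the classical description of Boardman's classes [5, 13]. We prove it in the form we need.

**Lemma 1.** *(i) Let $g\in\mathfrak a_0$, and build $G_1,\dots,G_s$ with $r_1,\dots,r_{s-1}$. Then the entries of $G_j[g]$ belong to $\mathfrak a_j$. In particular $G_j[g](0)=0$ for $j\le s$, and $DG_j(Jg(0))$ has rank at most $r_j$ for $j<s$.*

*(ii) Conversely, let $g\in\mathfrak m^2$ have the ranks $r_1,\dots,r_{s-1}$, with $r_{s-1}<d$. Then there are coordinates such that $y_1,\dots,y_{r_j}$ are entries of $G_j[g]$ for each $j<s$, and $g\in\mathfrak a_0$.*

The next two lemmas will give the nondegeneracy of the limit law and the lower bound. In both, $g\in\mathfrak m^2$ has finite depth $k$ at $0$, and $A_j$, $B_k$ are the matrices associated with $g$.

**Lemma 2.** *The range of $A_k^+B_k$ contains $\ker A_{k-1}$.*

**Lemma 3.** *If $r_{k-1}\le r_1+1$, there is an analytic vector field $\xi$ such that $\xi(0)\ne0$ and $\xi g\in\mathfrak m^k$.*

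### 3.2. On the asymptotic behaviour of the algorithm (1)

Here (H1)–(H3) are in force. A relation involving $O_{\mathbb P}$ or $o_{\mathbb P}$ is called uniform on a class if the probabilities defining it can be replaced by their supremum over the class. We set $E_n^{(j)}=F_n^{(j)}-f$.

**Lemma 4.** *There is $a_1>a_0$ such that*
$$\lim_{N\to\infty}\sup_{f\in\mathcal F(p,L)}\mathbb P_f\big(\|c_n-\theta\|>n^{-a_1}\text{ for some }n\ge N\big)=0.$$

**Lemma 5.** *(i) For $0\le j<q$ and $j\le|\nu|\le q$, uniformly on $\mathcal F(p,L)$,*
$$\sup_{\mathcal B(\theta,2h_n)}|\partial^\nu E_n^{(j)}|=O_{\mathbb P}(\sigma_nh_n^{-|\nu|}).$$

*(ii) For fixed $f$, there are random vectors $\zeta_n\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$ such that, for $|\alpha|<q$,*
$$h_n^{|\alpha|}\,\partial^\alpha E_n^{(|\alpha|)}(\theta)=(nh_n^d)^{-1/2}\zeta_{n,\alpha}+h_n^q\beta_\alpha+o_{\mathbb P}(\sigma_n).$$

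## 4. Proof of the preliminary results

By the Cauchy–Binet formula, the Jacobian minors of a list of germs in one coordinate system are combinations, with analytic coefficients, of its minors of the same order in any other system. Also, a germ belongs to an ideal generated by monomials in $y$ if and only if each monomial of its expansion does. We use both facts freely, and we set $G_0[g]=g$.

### 4.1. Proof of Lemma 1

(i) Let $j<s$. We have $\mathfrak a_j\subset\mathfrak a_{j+1}$. For $i>r_j$, the derivation $\partial/\partial y_i$ preserves $\mathfrak m_j$, and it maps $\mathfrak m_l^{l+1-j}$ into $\mathfrak m_l^{l-j}$ for $l>j$. It therefore maps $\mathfrak a_j$ into $\mathfrak a_{j+1}$.

Every minor of order $r_j+1$ in the coordinates $y$ contains a column of derivatives with respect to some $y_i$ with $i>r_j$. Hence, if the entries of $G_j[g]$ lie in $\mathfrak a_j$, those of $G_{j+1}[g]$ lie in $\mathfrak a_{j+1}$. The last assertions follow from $\mathfrak a_j\subset\mathfrak m_j+\mathfrak m^2$.

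(ii) Since $G_j$ is a sublist of $G_{j+1}$, we can choose successively entries $y_1,\dots,y_{r_j}$ of $G_j[g]$ with independent differentials at $0$, for $j=1,\dots,s-1$. We complete them to a coordinate system with linear forms.

We show by downward induction that the entries of $G_j[g]$ lie in $\mathfrak a_j$. This holds for $j=s$, because $G_s[g](0)=0$. Suppose it holds for $j+1$, and let $\psi$ be an entry of $G_j[g]$. For $i>r_j$, the germ $\partial\psi/\partial y_i$ is a Jacobian minor of order $r_j+1$ of $(y_1,\dots,y_{r_j},\psi)$. It therefore lies in $\mathfrak a_{j+1}$.

Consider a monomial $y^\nu$ of $\psi$ which is not in $\mathfrak m_j$. It is not constant, since $\psi(0)=0$. Let $i$ be the smallest index with $\nu_i>0$. Then $i>r_j$, so $y^\nu/y_i\in\mathfrak m_l^{l-j}$ for some $l>j$. In particular $y^\nu$ contains a variable belonging to $\mathfrak m_l$, and by minimality $y_i\in\mathfrak m_l$. Thus $y^\nu\in\mathfrak m_l^{l+1-j}$, and $\psi\in\mathfrak a_j$. The case $j=0$ is the claim. ∎

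### 4.2. Proof of Lemma 2

Take the coordinates of Lemma 1(ii) with $s=k$, and set $\mathfrak b=\sum_{l<k}\mathfrak m_l^{l+1}$. Then $g\in\mathfrak a_0=\mathfrak b+\mathfrak m^{k+1}$, and so
$$\partial g/\partial y_i\in\mathfrak b+\mathfrak m^k\qquad(i>r_{k-1}).\tag{6}$$
The linear map $\ell(\psi)=\frac d{dt}G_k[g+t\psi](0)\big|_{t=0}$ has three properties.

- It vanishes on $\mathfrak a_0$, by Lemma 1(i).
- It vanishes on $\eta g$ for each analytic vector field $\eta$ with $\eta(0)=0$. Indeed, Lemma 1(i) in the coordinates $y\circ(\mathrm{id}+t\eta)$ gives $G_k[g\circ(\mathrm{id}+t\eta)](0)=0$ for small $t$, and we differentiate at $t=0$.
- For $\psi\in\mathfrak m^k$, we have $\ell(\psi)=B_k(\partial^\alpha\psi(0))_{|\alpha|=k}$.

Let $w\in\ker A_{k-1}$, and let $\partial_w$ be the constant vector field equal to $w$. Since $dy_i(0)w=0$ for $i\le r_{k-1}$, the field $\partial_w$ is a linear combination of the $\partial/\partial y_i$ with $i>r_{k-1}$, plus a field vanishing at $0$. By (6), $A_kw=\ell(\partial_wg)$ lies in the range of $B_k$. Since $A_k^+A_k=I_d$, the lemma follows. ∎

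### 4.3. Proof of Lemma 3

For $k=1$ any nonzero constant field works. Let $k\ge2$, keep the notation of Section 4.2, and let $\mathfrak j$ be the ideal generated by the first derivatives of $g$. Note that $\mathfrak m_1\subset\mathfrak j$. It is enough to prove that
$$\mathfrak b\subset\mathfrak m\mathfrak j+\mathfrak m^k.\tag{7}$$
Indeed, (6) then gives a field $\eta$ vanishing at $0$ with $\partial g/\partial y_d-\eta g\in\mathfrak m^k$, and we take $\xi=\partial/\partial y_d-\eta$.

If $r_{k-1}=r_1$, then $\mathfrak b\subset\mathfrak m\mathfrak m_1$ and (7) holds. Otherwise, let $j\in\{2,\dots,k-1\}$ be the first index with $r_j=r_1+1$, and set $z=y_{r_j}$. Then $\mathfrak b\subset\mathfrak m\mathfrak m_1+(z^{j+1})$. We can write $g=\psi z^{j+1}+g_1+g_2$, with $g_1\in\mathfrak m_1$ and $g_2\in\mathfrak m^{k+1}$. Hence
$$z\frac{\partial g}{\partial z}\equiv\Big((j+1)\psi+z\frac{\partial\psi}{\partial z}\Big)z^{j+1}\pmod{\mathfrak m\mathfrak m_1+\mathfrak m^{k+1}}.$$
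If $\psi(0)\ne0$, the factor in parentheses is invertible, and (7) follows.

Suppose that $\psi(0)=0$. Then $g\in\mathfrak m_1+\mathfrak m^{j+2}$, so $\partial g/\partial y_i\in\mathfrak m_1+\mathfrak m^{j+1}$ for $i>r_1$. For $i\le r_1$ we have $y_i=\partial g/\partial x_{n_i}$ for some index $n_i$. The fields $\partial/\partial x_{n_i}$ $(i\le r_1)$ and $\partial/\partial y_i$ $(i>r_1)$ form a basis at $0$, because the symmetric matrix $A_1$ maps the former to independent vectors and the latter span its kernel. Consequently $\mathfrak j\subset\mathfrak m_1+\mathfrak m^{j+1}$.

Since $r_l=r_1$ for $1\le l<j$, the argument on minors in Section 4.1(i) shows that the entries of $G_l[g]$ lie in $\mathfrak m_1+\mathfrak m^{j+2-l}$ for $1\le l\le j$. For $l=j$ this gives $r_j\le r_1$, a contradiction. ∎

### 4.4. Proof of Lemma 4

All constants below are uniform on $\mathcal F(p,L)$. For $c\in\mathcal B(\theta,1/(2L))$, Taylor's formula and the bound $f\le L$ give
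$$\Big|f(c+v)-\sum_{|\nu|<q}\partial^\nu f(c)\frac{v^\nu}{\nu!}\Big|\le C\|v\|^q\quad\text{for all }v\in\mathbb R^d.$$
By (H1), it follows that
$$\mathbb E\Big[h^{-d}K_\alpha\Big(\frac{X_1-c}h\Big)\Big]=h^{|\alpha|}\partial^\alpha f(c)+O(h^q),\qquad\mathbb E\Big[K_\alpha^2\Big(\frac{X_1-c}h\Big)\Big]=O(h^d).\tag{8}$$
For fixed $f$, dominated convergence shows that the first remainder is $h^q(b_\alpha+o(1))$ as $(c,h)\to(\theta,0)$.

Consider epoch $m$, with $m$ large, so that $N_m\ge2^mm^{-C}$. Divide each count of the first phase by $N_mm^{-qd}$. By Chebyshev's inequality, all these normalized counts are within $m^{-q}$ of their means, except with probability at most $m^C2^{-m}$. The mean is at least $\mu-Cm^{-q}$ for the cube containing $\theta$. It is at most $\mu-L^{-1}(2m)^{-p}$ for a cube whose centre is farther than $1/m$ from $\theta$. Since $p<q$, we obtain $\|z_0-\theta\|\le\delta_0$.

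Fix $p'\in(p,q)$, and condition on a past for which $\|z_l-\theta\|\le\delta_l$. By (8), the block average differs from $f$ on $\mathcal B(z_l,\delta_l)$ by at most $C\delta_l^q+Y$, where $\mathbb EY^2\le C/(N_m\delta_l^d)$. This difference is at most $\delta_l^{p'}$, except with probability at most
$$\frac C{N_m\delta_l^{d+2p'}}\le m^C\,2^{-m[1-a_0(d+2p')]}.$$
Outside this event, $\mu-f(z_{l+1})\le2\delta_l^{p'}$, and (2) gives
$$\|z_{l+1}-\theta\|\le(2L\delta_l^{p'})^{1/p}\le\delta_l/2.$$
By induction, the output is within $C2^{-ma_0p'/p}$ of $\theta$, except with a probability which is summable in $m$, because $a_0(d+2p')<1$. Any $a_1\in(a_0,a_0p'/p)$ is therefore suitable. ∎

### 4.5. Proof of Lemma 5

We use the following property of regularly varying sequences (see [6]):
$$\sum_{i=1}^nh_i^s\sim\frac{nh_n^s}{1-as}\qquad\text{for every real }s\text{ with }as<1.\tag{9}$$

We first replace $c_i$ by $\theta$ whenever $\|c_i-\theta\|>\min\{i^{-a_1},1/(2L)\}$. By Lemma 4, the last modified index is $O_{\mathbb P}(1)$, uniformly. The kernels are bounded, $\|\theta\|\le L$, and each $c_i$ has a deterministic bound. Hence $S_{n,j}\partial^\nu F_n^{(j)}(\theta)$ changes by $O_{\mathbb P}(1)$, uniformly. For $|\nu|\ge j$,
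$$h_n^{|\nu|}/S_{n,j}=O\big((nh_n^d)^{-1/2}(nh_n^{d+2j})^{-1/2}\big)=o(\sigma_n),$$
so this change is negligible. The modified $c_i$ still depends only on $X_1,\dots,X_{i-1}$, and $\tau_i=(\theta-c_i)/h_i$ is now bounded by a deterministic sequence tending to zero.

For $|\nu|<q$, put
$$Y_{\nu,i}=h_i^{d+|\nu|}\,\partial^\nu W(\theta;X_i,c_i,h_i)=\sum_{\rho:\,|\nu+\rho|<q}K_{\nu+\rho}\Big(\frac{X_i-c_i}{h_i}\Big)\frac{\tau_i^\rho}{\rho!}.$$
Let $\mathbb E_{i-1}$ denote expectation given $X_1,\dots,X_{i-1}$. By (8) and Taylor's formula for $\partial^\nu f$ at $c_i$,
$$h_i^{-d-|\nu|}\,\mathbb E_{i-1}Y_{\nu,i}=\partial^\nu f(\theta)+h_i^{q-|\nu|}b_{\nu,i},\qquad\mathbb E_{i-1}Y_{\nu,i}^2\le Ch_i^d,$$
where $b_{\nu,i}$ is uniformly bounded and, for fixed $f$, tends to $b_\nu$. Solving (1), we get
$$\partial^\nu E_n^{(j)}(\theta)=\frac1{S_{n,j}}\sum_{i=1}^nh_i^{2j-|\nu|}\big(Y_{\nu,i}-\mathbb E_{i-1}Y_{\nu,i}\big)+\frac1{S_{n,j}}\sum_{i=1}^nh_i^{d+2j+q-|\nu|}b_{\nu,i}.\tag{10}$$

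Let $j\le|\nu|<q$. The exponents $d+4j-2|\nu|$ and $d+2j+q-|\nu|$ are smaller than $2q+d$, so (9) applies to both. The first term of (10) thus has variance $O(n^{-1}h_n^{-d-2|\nu|})$, and the second is $O(h_n^{q-|\nu|})$. This proves the bound in (i) at the point $\theta$. The derivatives of order $q$ of $E_n^{(j)}$ are bounded by $L$ near $\theta$, and $\sigma_n\ge h_n^q$. Taylor's formula therefore gives (i).

Now fix $f$, and take $\nu=\alpha$ and $j=|\alpha|$. By (9), the second term of (10) is $h_n^{q-j}(\beta_\alpha+o(1))$. Let $\zeta_{n,\alpha}$ be the first term multiplied by $(nh_n^{d+2j})^{1/2}$. By dominated convergence, the conditional covariance of $Y_{\alpha,i}$ and $Y_{\alpha',i}$ is $h_i^d(\mu\int K_\alpha K_{\alpha'}+o(1))$. With $j'=|\alpha'|$, the predictable covariation of $\zeta_{n,\alpha}$ and $\zeta_{n,\alpha'}$ is thus
$$\frac{nh_n^{d+j+j'}}{S_{n,j}S_{n,j'}}\sum_{i=1}^nh_i^{d+j+j'}\Big(\mu\int K_\alpha K_{\alpha'}+o(1)\Big)\longrightarrow\Gamma_{\alpha\alpha'}.$$
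The summands of $\zeta_{n,\alpha}$ are bounded by $C(nh_n^{d+2j})^{-1/2}\to0$, so Lindeberg's condition holds. The central limit theorem for martingale arrays [8, Corollary 3.1] gives (ii). ∎

## 5. Proof of the main results

Throughout this section, $U=\mu-f$, and $T$ is the Taylor polynomial of degree $q-1$ of $f$ at $\theta$. The results of Section 3.1 are applied to $g=T(\theta+\cdot)-\mu$.

### 5.1. Proof of Proposition 1

Since $p<q$, condition (2) gives $-g(x)\ge(2L)^{-1}\|x\|^p$ near $0$. Suppose that the ranks of $g$ satisfy $r_{s-1}<d$, and take the coordinates of Lemma 1(ii). The ideals $\mathfrak m_l$ with $l<s$ vanish on the $y_d$-axis, so $g=O(|y_d|^{s+1})$ on this axis. Hence $s+1\le p$.

The depth $k$ of $g$ is therefore finite and at most $p-1$. Being an integer, it is at most $q-2$. The matrices $A_1,\dots,A_k$ involve only derivatives of order at most $q-1$, so $f$ has the same ranks and depth as $g$. The case $s=k$ also provides an analytic curve $\pi$ such that
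$$\pi(0)=\theta,\qquad\pi'(0)\ne0,\qquad\mu-T(\pi(t))=O(|t|^{k+1}),\qquad U(\pi(t))=O(|t|^{k+1}).\tag{11}$$

After increasing $L$, we have $f\in\mathcal F_k(p,L)$. Lemmas 4 and 5(i) give, uniformly on this class, $\|c_n-\theta\|=o_{\mathbb P}(h_n)$ and $J_n(c_n)=Jf(\theta)+O_{\mathbb P}(h_n^{1/2})$ in all orders smaller than $q$. Only finitely many rank sequences are possible. Thus, with $G_j$ built from the true ranks,
$$DG_j(J_n(c_n))=A_j+O_{\mathbb P}(h_n^{1/2}),\qquad j\le k.\tag{12}$$
Each singular value of $A_j$ is either zero or at least $1/L$, and $h_n^{1/2}\log n\to0$. By induction on $j$, all ranks are correctly estimated with probability tending to one, uniformly on $\mathcal F_k(p,L)$. ∎

### 5.2. Proof of Theorem 1

**5.2.1. The preliminary maximizer and the size.** The statements of this step are uniform on $\mathcal F(p,L)$. Let $\Omega_n$ be the event that $\|c_n-\theta\|\le h_n/2$ and $\|\nabla E_n^{(0)}\|\le\varepsilon_n/2$ on $\mathcal B(\theta,2h_n)$. Its probability tends to one, by Lemmas 4 and 5(i). On $\Omega_n$, for $x\in\mathcal B_n$,
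$$\big|\mu_n-F_n^{(0)}(x)-U(x)+U(\tilde\theta_n)\big|\le\tfrac12\varepsilon_n\|x-\tilde\theta_n\|.\tag{13}$$
Taking $x=\theta$ shows that $U(\tilde\theta_n)\le\frac12\varepsilon_n\|\tilde\theta_n-\theta\|$, and that $\theta$ satisfies the constraint in (3).

Let $x$ satisfy this constraint, and put $\delta=\max\{\|x-\theta\|,\|\tilde\theta_n-\theta\|\}$. By (13), both $U(x)$ and $U(\tilde\theta_n)$ are at most $4\varepsilon_n\delta$. For large $n$, (2) then gives $\delta^{p-1}\le4L\varepsilon_n$. Hence, on $\Omega_n$,
$$\|\tilde\theta_n-\theta\|\le R_n\le2(4L\varepsilon_n)^{1/(p-1)}=o(h_n),\qquad\|\theta_n-\theta\|\le3R_n,\tag{14}$$
where we used $p<q$. Moreover $E_n^{(0)}(\theta)\le\mu_n-\mu\le E_n^{(0)}(\tilde\theta_n)$. By Lemma 5(i) and (14),
$$\mu_n-\mu=E_n^{(0)}(\theta)+o_{\mathbb P}(\sigma_n).\tag{15}$$

**5.2.2. The deflated equation.** Set $v_n=\sigma_nh_n^{-k}$. Since $k\le q-2$, we have $v_n=o(h_n)$. We work on the event that the ranks are correctly estimated, and first argue uniformly on $\mathcal F_k(p,L)$. By (12), $\hat A_n^+=A_k^++O_{\mathbb P}(h_n^{1/2})$.

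The map $G_k[f]$ vanishes at $\theta$, has Jacobian matrix $A_k$ there, and has bounded second derivatives near $\theta$. Put $\Delta_n(x)=G_k(J_n(x))-G_k[f](x)$. Lemma 5(i) gives $\sup_{\mathcal B(\theta,2h_n)}\|\Delta_n\|=O_{\mathbb P}(v_n)$. As long as $\|x_l-\theta\|=o_{\mathbb P}(h_n)$, the recursion (4) yields
$$x_{l+1}-\theta=-\hat A_n^+\Delta_n(x_l)+O_{\mathbb P}(h_n^{1/2})\|x_l-\theta\|.\tag{16}$$
By induction, this condition holds for all $l\le2q$, and $\|x_l-\theta\|=O_{\mathbb P}(h_n^{1+l/2}+v_n)$. In particular,
$$\|x_{2q-1}-\theta\|+\|x_{2q}-\theta\|=O_{\mathbb P}(v_n).\tag{17}$$

Now fix $f$, and expand the polynomial $G_k$ in $\Delta_n(x_{2q-1})$. The errors on the derivatives of order less than $k$ contribute $O_{\mathbb P}(h_nv_n)$, and the nonlinear terms contribute $O_{\mathbb P}(v_n^2)$. In the remaining terms, replacing $x_{2q-1}$ by $\theta$ costs $O_{\mathbb P}(v_n^2/h_n)$, by Lemma 5(i) and (17). All three quantities are $o_{\mathbb P}(v_n)$. Therefore (16) gives
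$$x_{2q}-\theta=-A_k^+B_k\big(\partial^\alpha E_n^{(k)}(\theta)\big)_{|\alpha|=k}+o_{\mathbb P}(v_n).\tag{18}$$

**5.2.3. Conclusion.** We check that (5) selects $x_{2q}$ with probability tending to one. By (11), there is $c>0$ such that $\|\pi(t)-\pi(-t)\|\ge2ct$ for small $t>0$. Take $t=c'\min\{h_n,\varepsilon_n^{1/k}\}$. If $c'$ is small enough, the points $\pi(\pm t)$ belong to $\mathcal B(\theta,h_n/2)$ and satisfy $U(\pi(\pm t))\le c\varepsilon_nt/2$.

One of these two points is at distance at least $ct$ from $\tilde\theta_n$. On $\Omega_n$, it satisfies the constraint in (3), by (13). Thus
$$R_n\ge cc'\min\{h_n,\varepsilon_n^{1/k}\}.$$
This lower bound is of larger order than $v_n$. For $k=1$, this is because $\lambda_n\to\infty$. For $2\le k\le q-2$, it is because
$$k(q-k)-(q-1)=(k-1)(q-1-k)>0.$$
By (17), with probability tending to one we have $\|x_{2q}-\theta\|\le R_n$, and then $\theta_n=x_{2q}$ by (14).

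Combining (15), (18) and Lemma 5(ii), we obtain
$$\begin{pmatrix}h_n^k(\theta_n-\theta)\\ \mu_n-\mu\end{pmatrix}=(nh_n^d)^{-1/2}\Lambda\zeta_n+h_n^q\Lambda\beta+o_{\mathbb P}(\sigma_n),$$
which gives both limits. By (H1), the kernels are linearly independent. Hence $\Gamma_{00}>0$, and $(\Gamma_{\alpha\alpha'})_{|\alpha|=|\alpha'|=k}$ is positive definite. The limiting covariance matrix for $\theta_n$ thus has the same range as $A_k^+B_k$, and Lemma 2 completes the proof. ∎

### 5.3. Proof of Theorem 2

**5.3.1. Upper bounds.** Here $\sigma_n=2h_n^q$. The upper bounds of Part 2 follow from (14), (15) and Lemma 5(i).

For Part 1, suppose that $\Omega_n$ holds and that (5) rejects $x_{2q}$. Then
$$\|x_{2q}-\theta\|>2R_n-\|\tilde\theta_n-\theta\|\ge\|\tilde\theta_n-\theta\|.$$
So $\|\theta_n-\theta\|\le\|x_{2q}-\theta\|$ on $\Omega_n$ whenever $k_n$ exists, and (17) gives the result.

**5.3.2. Lower bound for the location around a given density.** We use the two-point inequality [18, Theorem 2.2] in the following form. If $n\int(f_n-f)^2/f\le C$, then under one of the densities $f$ and $f_n$, any estimator errs by at least half the distance between the two parameter values with probability at least $e^{-C}/4$.

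Write $h=n^{-a_0}$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $\mathcal B(0,1/2)$ and to $0$ outside $\mathcal B(0,1)$. Let $f\in\mathcal F_k(p,L)$ satisfy $r_{k-1}\le r_1+1$.

Straighten the field of Lemma 3, to obtain analytic coordinates $y$ centred at $\theta$ in which $\xi=\partial/\partial y_d$. In these coordinates $\partial f/\partial y_d=O(\|y\|^k)$. Thus $f=P+Q$, where $P$ is a polynomial which does not depend on $y_d$, and the derivatives of $Q$ of order at most $k$ vanish at $0$. Set $t=h^{q-k}=o(h)$ and
$$\varphi(y)=y-t\chi(y/h)e_d.$$
Extended by the identity, $\varphi$ defines for large $n$ a diffeomorphism of $\mathbb R^d$ whose differential tends uniformly to $I_d$. We have $f\circ\varphi-f=Q\circ\varphi-Q$.

A derivative of order $q$ of $Q\circ\varphi$ is a sum of terms
$$(D^lQ\circ\varphi)(D^{i_1}\varphi,\dots,D^{i_l}\varphi),\qquad i_1+\dots+i_l=q.$$
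The term with $l=q$ is bounded. If $l<q$, at least one of the orders $i_1,\dots,i_l$ exceeds one. On $\{\|y\|\le h\}$ the term is then
$$O\big(h^{k+1-l}\cdot(t/h)\,h^{l-q}\big)=O(1).$$
So $f\circ\varphi-f$ has bounded derivatives of order $q$ and vanishes outside a ball of radius $O(h)$. Its derivatives of order $l\le q$ are therefore $O(h^{q-l})$.

Let $Z=\int f\circ\varphi=1+O(h^{q+d})$, where the integral is in the original coordinates, and set $f_n=Z^{-1}f\circ\varphi$. Since $f\ge\mu/2$ near $\theta$,
$$\int\frac{(f_n-f)^2}f=O(h^{2q+d})=O(1/n).$$
The mode of $f_n$ is the point $y=te_d$, whose distance from $\theta$ is of exact order $t$.

It remains to check that $f_n\in\mathcal F_k(p,L')$ for some $L'$ and all large $n$. The smoothness bounds have just been proved. Condition (2) is preserved because $\varphi$ and its inverse are uniformly Lipschitz.

Near the mode of $f_n$, the map $\varphi$ is analytic. At this mode, the derivatives of $f_n$ of orders $1,\dots,q-1$ are those of $Z^{-1}(T-\mu)\circ\varphi$. This germ belongs to the ideal $\mathfrak a_0$ defined by the ranks of $f$ and by the coordinates of Lemma 1(ii) composed with $\varphi$. By Lemma 1(i), the matrices $DG_j(Jf_n)$ at the mode have ranks at most $r_j$. They also converge to $A_j$. By induction on $j$, the density $f_n$ has the same ranks as $f$ for large $n$, and its nonzero singular values converge to those of $f$.

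The two-point inequality now gives the lower bound $t=n^{-(q-k)/(2q+d)}$.

**5.3.3. End of the proof of Part 1.** Suppose that $\bigcup_L\mathcal F_k(p,L)$ is nonempty. We must find a member with $r_{k-1}\le r_1+1$. If $d\le2$ or $k\le2$, every member qualifies. In the other cases we choose a polynomial $V$, and take a density equal to $1-V$ on a small ball around $0$, to $1/2$ on a disjoint set of suitable volume, and to $0$ elsewhere.

If $k$ is odd, take $V=\|x\|^{k+1}$. It has depth $k$ and $r_{k-1}=0$, and (2) holds because $p\ge k+1$.

Let $k\ge4$ be even. In (11), the analytic function $\mu-T(\pi(t))$ is nonnegative, so its order at $0$ is even. Hence $p\ge k+2$. Take
$$V=V_0(x_1,x_2)+x_3^2+\dots+x_d^2,\qquad V_0=x_1^k+x_1^{k-2}x_2^3+x_2^{k+2}.$$
Young's inequality gives $|x_1^{k-2}x_2^3|\le(1-\frac2k)x_1^k+\frac2k|x_2|^{3k/2}$, and $3k/2\ge k+2$. So $V\ge c\|x\|^{k+2}$ near $0$, and (2) holds.

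We claim that $r_1=\dots=r_{k-2}=d-2$, $r_{k-1}=d-1$ and $r_k=d$. We have
$$V\in(x_3,\dots,x_d)^2+(x_1,x_3,\dots,x_d)^k+\mathfrak m^{k+1},$$
so Lemma 1(i) shows, step by step, that the ranks cannot exceed these values. On the other hand, $G_1[V]$ contains $2x_3,\dots,2x_d$. Taking minors which include these rows, we see that for $j\le k-1$ the list $G_j[V]$ contains nonzero constant multiples of all derivatives of $V_0$ of orders $1,\dots,j$. For $j=k-1$ these include
$$\partial_1^{k-1}V_0=k!\,x_1\qquad\text{and}\qquad\partial_1^{k-2}\partial_2V_0=3(k-2)!\,x_2^2.$$
Thus $r_{k-1}=d-1$, and $G_k[V]$ contains a nonzero constant multiple of $x_2$. This proves the claim, and with it the lower bound for $\theta$.

For the size, take any $f$ in the class, and let $f_n$ be $f+h^q\chi((\cdot-\theta)/h)$ divided by its integral $Z=1+O(h^{q+d})$. The mode is unchanged, and the derivatives there are divided by $Z$. As above, $f_n\in\mathcal F_k(p,L')$ for large $n$, and $\int(f_n-f)^2/f=O(1/n)$. The sizes differ by $h^q(1+o(1))$, which gives the lower bound for $\mu$.

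**5.3.4. Lower bound in Part 2.** Take $f$ as in Section 5.3.3 with $V=\|x\|^p$, and set
$$f_n(x)=f(x)+h^{q-1}x_1\chi(x/h).$$
For large $n$ this is a density, its derivatives up to order $q$ are bounded near $0$, and $\int(f_n-f)^2/f=O(1/n)$. Let $z=(h^{q-1}/p)^{1/(p-1)}e_1$, so that $\|z\|=o(h)$.

For $\|x\|\le h/2$, the uniform convexity of $\|\cdot\|^p$ gives
$$f_n(z)-f_n(x)=\|x\|^p-\|z\|^p-p\|z\|^{p-2}z^T(x-z)\ge c\|x-z\|^p.$$
For $\|x\|>h/2$ and large $n$, we have $\|x-z\|\le2\|x\|$. Since $f_n(z)\ge1$ and $p<q$, we also have
$$f_n(z)-f_n(x)\ge1-f(x)-h^q\ge\tfrac12(1-f(x)).$$
So $f_n\in\mathcal F(p,L)$ for large $L$, with mode $z$. As $\|z\|$ is of exact order $w_n$, the two-point inequality concludes the proof. ∎

### 5.4. Proof of Corollary 1

For each $q\ge3$, consider the estimators of order $q$ with $h_n=n^{-1/(2q+d)}$. By Theorem 2, there is $n_q\ge2$ such that, for all $n\ge n_q$, all $k\le q-2$, and all $f$ in the class $\mathcal F_k(q-1,q^{2q})$ of order $q$,
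$$\mathbb P_f\big(\|\theta_n-\theta\|+|\mu_n-\mu|>n^{-(q-k-1)/(2q+d)}\big)\le1/q.\tag{19}$$
Set $t_3=0$ and $t_{q+1}=2t_q+n_q$. For $t_{q+1}<n\le t_{q+2}$, let $(\theta_n^*,\mu_n^*)$ be the estimator of order $q$ computed from $X_{t_q+1},\dots,X_n$. For $n\le t_4$ its value is arbitrary. At most two algorithms run at any time, and the one reported has received at least $\max\{n_q,n/2\}$ observations.

Let $f$ be as in the statement. By Łojasiewicz's inequality (see [4]), an analytic function with an isolated zero is bounded below in absolute value, near that zero, by a constant times a power of the distance to it. So (2) holds for some $p$ and $L$. By Proposition 1, the mode has a finite depth $k$, which does not depend on $q$.

Cauchy's estimates give $|\partial^\nu f|\le C^{|\nu|+1}|\nu|!$ on a fixed ball around $\theta$. Hence $f\in\mathcal F_k(q-1,q^{2q})$ for all large $q$. The order in use tends to infinity with $n$, and $(q-k-1)/(2q+d)\to1/2$. The corollary thus follows from (19). ∎
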